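# On Lower Bounds for the Exact Computation of Neumann Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how few multiplications can evaluate the Neumann series of size $N$ exactly, without division, in characteristic zero. Linear combinations are free. The degree alone forces $\log_2(N-1)$ multiplications, and we show that this bound cannot be met up to an additive constant. If no linear combination cancels more than $N^{1-\varepsilon}$ leading coefficients, for a fixed $\varepsilon>0$, then every size requires $\log_2N+\Omega(\sqrt{\log N})$ multiplications. The binary, ternary, basis five and basis nine algorithms cancel none. With no restriction on cancellation, we prove the weaker bound $\log_2N+\Omega(\log^*N)$. We also show that the minimum number of multiplications, divided by $\log_2N$, converges over all sizes to a limit smaller than $1.573$. Whether this limit exceeds one remains open.

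## 1. Introduction

The sum $\mathbf I+\mathbf B+\dots+\mathbf B^{N-1}$ approximates $(\mathbf I-\mathbf B)^{-1}$ when the powers of $\mathbf B$ decay. It is used for this purpose in image rendering and wireless communication [4]. Matrix products dominate its cost, so one wants to know how few of them suffice.

Westreich [12] used at most $3\log_2N$ products. Lei and Nakamura [7] reduced the count to about $2\log_2N$ and conjectured that their method was optimal. Ternary and hybrid methods disproved this conjecture (see [3]), and larger bases brought further savings [4, 8]. Dimitrov and Coelho [4] approached the coefficient $1.7015\ldots$ for powers of special bases. By mixing bases, they reached $1.7932\ldots$ on average over all sizes. Sao [10] obtained $1.577\ldots$ for powers of nine, and about $1.54$ with a kernel that is not exact.

Much less is known in the other direction. A product at most doubles the degree, which gives the bound $\log_2(N-1)$ used in [10]. The lower bounds of Paterson and Stockmeyer [9] concern the hardest polynomials of a given degree and do not apply here.

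If no leading term ever cancels, the degrees in an algorithm form an addition chain. A theorem of Erdős [5] then gives an excess of order $\log N/\log\log N$ for almost all $N$, which is more than we obtain for those sizes. However, addition chains give no excess for $N=2^n+1$, and only $O(\log\log N)$ for $N=2^n$. The excess in Schönhage's bound for individual sizes [11] is also $O(\log\log N)$. Nothing in these results prevents a well-chosen family of sizes from meeting the degree bound.

In this paper we rule out such families in characteristic zero. If each linear combination cancels at most $\kappa\le N-2$ leading coefficients, the number of multiplications is at least
$$\log_2(N-1)+\frac1{11}\sqrt{\log_2\frac{N-1}{\kappa+1}}-\frac13 .$$
For arbitrary division-free algorithms it is at least $\log_2(N-1)+\frac18\log^*N-1$. Here $\log^*N$ is the number of applications of $\log_2$ that bring $N$ down to at most $1$. Neither result restricts the scalars or the memory. As far as we know, these are the first bounds for this problem that exceed the degree bound by an unbounded amount for all sizes.

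The idea is as follows. A fast algorithm must double the degree many times in a row, and this produces a polynomial whose leading part is a perfect power. The leading part of the output then agrees with a polynomial having few distinct roots. We show that the geometric series admits no such agreement.

Section 2 fixes the model. Section 3 studies consecutive doublings. Sections 4 and 5 prove the two lower bounds. Section 6 shows that every size can be evaluated at the asymptotic rate of any given basis. Section 7 collects the conclusions and the remaining questions.

## 2. Mathematical Background

Let $\mathbb K$ be a field of characteristic zero, let $N\ge2$, and put $f(N,x)=\sum_{n=0}^{N-1}x^n$. An *algorithm with $m$ multiplications* is a list of polynomials
$$p_{-1}=1,\qquad p_0=x,\qquad p_i=u_iv_i\quad(1\le i\le m).$$
The *operands* $u_i,v_i$ are $\mathbb K$-linear combinations of $p_{-1},\dots,p_{i-1}$. The *output* is a linear combination of the whole list, and it must equal $f(N,x)$. We assume that no operand is the zero polynomial, since such a step can be deleted. Let $L(N)$ be the least possible $m$.

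A fixed scheme of matrix products and linear combinations that is correct for every $\mathbf B$ gives such an algorithm, by taking $\mathbf B=x\mathbf I$. In the lower bounds we may assume that $\mathbb K$ is algebraically closed.

The *cancellation depth* of an algorithm is the least integer $\kappa\ge0$ such that
$$\deg u\ge\deg p_k-\kappa$$
whenever $u$ is an operand or the output and $p_k$ occurs in $u$ with a nonzero coefficient. Depth zero permits subtraction. For example, $x^5=xf(5,x)-f(5,x)+1$ cancels no leading term. The binary and ternary methods, the factorizations in [4] and the exact kernel in [10] all have depth zero.

For nonzero polynomials and an integer $\eta\ge1$, we write
$$u\sim_\eta v\quad\text{if}\quad\deg(u-v)\le\deg u-\eta .$$
This means that $u$ and $v$ have the same degree and the same $\eta$ leading coefficients. It is an equivalence relation and is preserved by products. We write $\rho(a)$ for the number of distinct roots of a nonzero polynomial $a$, and $O(x^e)$ for a polynomial of degree at most $e$.

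Let $D_i=\max_{k\le i}\deg p_k$, so that $D_i\le2D_{i-1}$ for $i\ge1$. Step $i$ is a *doubling* if $D_i=2D_{i-1}$, and it is *slow* otherwise. Throughout, $r$ is the number of slow steps. The next lemma adapts the Fibonacci bound for addition chains [6, §4.6.3].

**Lemma 1 (Cost of Slow Steps).** *Every algorithm satisfies $m\ge\log_2(N-1)+0.3\,r$.*

*Proof.* In a slow step $i$, some operand has degree below $D_{i-1}$. We claim that its degree is at most $D_{i-2}$. This is clear if $D_{i-1}=D_{i-2}$. Otherwise $p_{i-1}$ is the only available polynomial of degree $D_{i-1}$, so it cannot occur in that operand. Hence $D_i\le D_{i-1}+D_{i-2}$.

Let $\phi=(1+\sqrt5)/2$, $\Pi_{-1}=1/\phi$ and $\Pi_0=1$. Put $\Pi_i=2\Pi_{i-1}$ at a doubling and $\Pi_i=\phi\Pi_{i-1}$ at a slow step. Since $\Pi_{i-2}\le\Pi_{i-1}/\phi$ and $1+1/\phi=\phi$, induction gives $D_i\le\Pi_i$. Therefore $N-1\le2^{m-r}\phi^r$. The result follows from $\log_2\phi<0.7$. ∎

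## 3. Consecutive Doublings and Perfect Powers

A *doubling sequence with base $d$* is a sequence of monic polynomials $g_1,g_2,\dots$ with $\deg g_j=2^jd$ and
$$g_{j+1}=(g_j+u)(g_j+v)\quad\text{for some }u,v\in W_j. \tag{1}$$
Here $W_j$ is the space spanned by $g_1,\dots,g_{j-1}$ and all polynomials of degree at most $d$. Elements of $W_j$ have degree at most $2^{j-1}d$, so
$$g_{j+1}\sim_{2^{j-1}d}\;g_j^2 . \tag{2}$$

A *run* of length $b$ consists of consecutive doubling steps $i+1,\dots,i+b$. Its *base* is $d=D_i$. Let $g_j$ be the monic multiple of $p_{i+j}$. For $1\le j<b$, both operands of step $i+j+1$ have degree $2^jd$, so both contain $p_{i+j}$. Thus (1) holds. Setting $g_{j+1}=g_j^2$ for $j\ge b$, we obtain a doubling sequence from every run.

A monic polynomial of degree $M$, with $4\mid M$, always agrees with a fourth power in its $M/4+1$ leading coefficients. The members of a doubling sequence do better.

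**Lemma 2 (Approximate Fourth Powers).** *Let $g_j$ belong to a doubling sequence, with $j\ge4$, and let $M=\deg g_j$. There is a polynomial $G$ of degree $M/4$ such that $g_j\sim_{5M/16}G^4$.*

*Proof.* Writing (1) as a difference of squares gives
$$g_j=h^2-l^2,\qquad g_{j-1}=h_1^2-l_1^2,$$
where $h-g_{j-1}$ and $l$ lie in $W_{j-1}$, and $h_1-g_{j-2}$ and $l_1$ lie in $W_{j-2}$. Since $\deg l\le M/4$, we have $g_j\sim_{M/2}h^2$.

There are scalars $\alpha,\beta$ with
$$l_1=\alpha g_{j-3}+O(x^{M/16}),\qquad h-g_{j-1}=\beta h_1+O(x^{M/8}).$$
By (2), $g_{j-3}^2=g_{j-2}+O(x^{3M/16})=h_1+O(x^{3M/16})$. Consequently $l_1^2=\alpha^2h_1+O(x^{3M/16})$, and
$$h=h_1^2+(\beta-\alpha^2)h_1+O(x^{3M/16})=G^2+O(x^{3M/16})$$
for $G=h_1+(\beta-\alpha^2)/2$. As $\deg h=M/2$, this says that $h\sim_{5M/16}G^2$. Squaring completes the proof. ∎

The surplus of $5M/16$ over $\deg G=M/4$ is what matters. We exploit it with power sums, as in Davenport's bound for the degree of a cube minus a square [2].

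**Theorem 1 (Root Obstruction).** *Let $g_j$ belong to a doubling sequence, with $j\ge4$ and $M=\deg g_j\le N$. If*
$$f(N,x)\sim_{5M/16}a\,g_j^{\,e}$$
*for a polynomial $a$ and an integer $e\ge0$, then $\rho(a)+1\ge M/16$.*

*Proof.* Let $\eta=5M/16$, take $G$ from Lemma 2, and put $T=(x-1)\,a\,G^{4e}$. Then $T\sim_\eta x^N-1\sim_\eta x^N$. Thus the $\eta-1$ coefficients of $T$ that follow the leading one are zero.

Let $z_1,\dots,z_k$ be the distinct nonzero roots of $T$, with multiplicities $n_1,\dots,n_k$. We have $k\ge1$ because $T(1)=0$. Newton's identities give
$$n_1z_1^t+\dots+n_kz_k^t=0\qquad(1\le t\le\eta-1).$$
If $k\le\eta-1$, the first $k$ equations form a nonsingular Vandermonde system. Then every $n_i$ vanishes in $\mathbb K$, which is impossible in characteristic zero. Therefore $5M/16\le k\le1+\rho(a)+M/4$. ∎

## 4. Algorithms with Limited Cancellation

### 4.1. Isolated Runs

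Consider an algorithm with cancellation depth $\kappa$. A run with base $d$ and final degree $M=2^bd$ is *isolated* if $d\ge\kappa$, $M\le N-1$, and no operand of a slow step has degree in $(d,M]$.

We will approximate the output by $a\,g_b^{\,e}$. The degree of $a$ may be enormous, because later runs square it repeatedly. Its number of distinct roots, however, is controlled by the number of slow steps.

To keep track of roots we use *divisors*, that is, finitely supported functions $\mathbb K\cup\{\infty\}\to\mathbb Q$, ordered pointwise. We write $\operatorname{tot}X$ for the sum of the values of $X$. For a nonzero polynomial $a$, the divisor $\operatorname{div}a$ records the multiplicity of each root and has the value $-\deg a$ at $\infty$. Thus $\operatorname{tot}\operatorname{div}a=0$, and $\operatorname{div}$ turns products into sums. If several polynomials have divisors at least $X$, so does every nonzero linear combination of them.

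**Lemma 3 (Length of Isolated Runs).** *An isolated run of length $b$ satisfies $2^b\le32\cdot9^r$.*

*Proof.* Suppose that $2^b>32\cdot9^r$, so that
$$9^rd<M/32 . \tag{3}$$
Put $g=g_b$. Every operand used after the run is either *small*, of degree at most $d$, or *large*, of degree at least $M$. For slow steps this follows from isolation, and the operands of later doublings are all large. The output also has degree at least $M$, and we treat it as a large operand.

Call a product *high* if it is the last product of the run, or a later product with a large operand. All other $p_k$ have degree at most $M/2$.

Call a step after the run *regular* if both it and the preceding step are doublings. At most $2r$ steps after the run are irregular. Put $\eta_q=M/2-qd$. Since $2r+1\le9^r$, inequality (3) gives $\eta_q\ge5M/16$ for all $q\le2r+1$.

*The invariant.* We follow the algorithm from the end of the run. When $q$ irregular steps have been made, we maintain divisors $E,C$ and a set $\Sigma\subset\mathbb K$ with these properties.

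(a) $\operatorname{tot}E=0$ and $E(\infty)\le0$. Also $C\ge0$, $C(\infty)\ge d$ and $\operatorname{tot}C\le3^qd$.

(b) $E$ and $C$ vanish outside $\Sigma\cup\{\infty\}$, and $|\Sigma|\le(3^q-1)d$.

(c) Every high product computed so far satisfies $p_k\sim_{\eta_q}a_kg^{e_k}$ for an admissible pair $(a_k,e_k)$ with $e_k\ge1$. A pair $(a,e)$, consisting of a nonzero polynomial and an integer $e\ge0$, is *admissible* if
$$\operatorname{div}a\ge eE-C .$$

(d) If the latest step $i$ is a doubling, then $\operatorname{div}a_i=e_iE$.

At the end of the run, take $E=0$, $\Sigma=\emptyset$, and $C$ equal to $d$ at $\infty$ and zero elsewhere. The only high product is a scalar multiple of $g$, so the invariant holds. We draw two consequences from it.

*Separation of exponents.* If $(a,e)$ is admissible, then $\operatorname{div}a-eE$ has total zero and is at least $-C$. Its value at $\infty$ therefore has absolute value at most $\operatorname{tot}C$. With $\mu=M-E(\infty)\ge M$, this gives
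$$|\deg(ag^e)-e\mu|\le\operatorname{tot}C<M/32 .$$
Hence, for admissible pairs,
$$e>e'\quad\Longrightarrow\quad\deg(ag^e)\ge\deg(a'g^{e'})+M/2 . \tag{4}$$

*Approximation of operands.* Each operand $u$ of the next step, and the output at the end, satisfies
$$u\sim_{\eta_{q+1}}ag^e\quad\text{for an admissible pair }(a,e), \tag{5}$$
with $e\ge1$ if $u$ is large.

For small $u$, take the pair $(u,0)$, which is admissible because $C(\infty)\ge d$.

Now let $u=\sum c_kp_k$ be large, with all $c_k\ne0$. It contains a high product. Let $e$ be the largest $e_k$ among its high products, and put $a=\sum_{e_k=e}c_ka_k$. Let $\Delta$ be the largest degree of a term of $u$, so that $M\le\Delta\le\deg u+\kappa\le\deg u+d$.

By (4), the high terms with $e_k<e$ have degree at most $\Delta-M/2$. The same is true of the terms that are not high. Applying (c) to the remaining terms, we obtain
$$\deg(u-ag^e)\le\Delta-\eta_q\le\deg u-\eta_{q+1}.$$
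In particular $a\ne0$. The pair $(a,e)$ is admissible because $a$ is a linear combination of polynomials with divisors at least $eE-C$. This proves (5).

We now check that the next step $i$ preserves the invariant.

*A regular step.* Here $p_{i-1}$ has some degree $D\ge M$, and all earlier polynomials have degree at most $D/2$. Each operand is therefore related by $\sim_{M/2}$ to a nonzero scalar multiple of $p_{i-1}$. Take $a_i$ to be the appropriate scalar multiple of $a_{i-1}^2$, and take $e_i=2e_{i-1}$. By (d), $\operatorname{div}a_i=e_iE$. Nothing else changes.

*A slow step.* Take pairs $(a,e)$ and $(a',e')$ for the two operands from (5). If $p_i$ is high, put $a_i=aa'$ and $e_i=e+e'$. Then $p_i\sim_{\eta_{q+1}}a_ig^{e_i}$ and $\operatorname{div}a_i\ge e_iE-2C$. Replacing $C$ by $2C$ gives the invariant for $q+1$.

*A doubling after a slow step.* Define $a_i$ and $e_i$ in the same way. The divisor
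$$Z=\operatorname{div}a_i-e_iE+2C$$
is nonnegative, and $\operatorname{tot}Z=2\operatorname{tot}C$. Put
$$E'=\frac{\operatorname{div}a_i}{e_i},\qquad C'=C+Z,\qquad\Sigma'=\Sigma\cup\{\text{roots of }a_i\}.$$
At a root of $a_i$ outside $\Sigma$ we have $Z\ge1$. There are therefore at most $2\cdot3^qd$ such roots. This gives (a), (b) and (d) for $q+1$, and (c) for $p_i$.

An earlier high product $p_k$ has degree at most that of $u_i$. By (4), $e_k\le e\le e_i$. Hence
$$e_kE'-\operatorname{div}a_k\le C+e_k(E'-E)=C+\frac{e_k}{e_i}(Z-2C)\le C',$$
so (c) holds for $p_k$ as well.

*The output.* At the end, (5) gives $f(N,x)\sim_{5M/16}ag^e$ with $(a,e)$ admissible. The divisor $\operatorname{div}a-eE+C$ is nonnegative and has total at most $9^rd$. It is at least $1$ at every root of $a$ outside $\Sigma$. Using (b) and (3), we find
$$\rho(a)+1\le(9^r-1)d+9^rd+1\le2\cdot9^rd<M/16 .$$
This contradicts Theorem 1. ∎

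### 4.2. Multiplicative Complexity

**Theorem 2 (Lower Bound under Limited Cancellation).** *In characteristic zero, an algorithm for $f(N,x)$ with cancellation depth $\kappa\le N-2$ uses*
$$m\ge\log_2(N-1)+\frac1{11}\sqrt{\log_2\frac{N-1}{\kappa+1}}-\frac13$$
*multiplications.*

*Proof.* Put $\ell=\log_2\frac{N-1}{\kappa+1}$. Consider the steps $i$ with $D_{i-1}\ge\kappa+1$ and $D_i\le N-1$. They are consecutive. The first value of $D_i$ that is at least $\kappa+1$ is below $2(\kappa+1)$, and the last value that is at most $N-1$ is above $(N-1)/2$. Since a step at most doubles $D_i$, there are at least $\ell-2$ such steps.

Remove the slow steps from this list. Remove also each doubling $i$ for which $(D_{i-1},D_i]$ contains the degree of an operand of a slow step. These intervals are disjoint, so at most $3r$ steps are removed in all.

The remaining steps form at most $3r+1$ isolated runs. By Lemma 3, each has length at most $5+3.17r$. Therefore
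$$\ell\le2+3r+(3r+1)(5+3.17r)\le10(r+1.1)^2 .$$
It follows that $0.3r\ge0.3\sqrt{\ell/10}-0.33\ge\sqrt\ell/11-1/3$. Lemma 1 completes the proof. ∎

The hypothesis on the characteristic is necessary. In characteristic two, $f(2^n,x)=(1+x)^{2^n-1}$. An addition chain computes this power with $n+O(\log n)$ multiplications [1] and cancellation depth zero.

## 5. Algorithms with Arbitrary Cancellation

A very deep cancellation may remove all the coefficients tracked in Section 4. We now use an exact expansion of the output instead. Write $s=m-\log_2(N-1)$.

**Lemma 4 (Runs Followed by Few Steps).** *In any algorithm, a run of length $b$ followed by exactly $k$ steps satisfies $b+k<s+14\cdot4^k$.*

*Proof.* Let $g_1,g_2,\dots$ be the doubling sequence of the run, let $d$ be its base, and put $K=2^k$. A *letter* is one of the $g_j$ or a nonzero polynomial of degree at most $d$. Each $p_i$ up to the end of the run is a scalar multiple of a letter. The output is therefore a linear combination of products of at most $K$ letters.

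Whenever such a product contains $g_j$ twice, use (1) to substitute
$$g_j^2=g_{j+1}-(u+v)g_j-uv,$$
and expand $u$ and $v$ into letters. The number of letters in a product never increases. Each new product has either a smaller degree, or the same degree and fewer letters. The process thus terminates, and gives
$$f(N,x)=\sum_{|J|\le K}c_Jg_J,\qquad g_J=\prod_{j\in J}g_j,\qquad\deg c_J\le Kd .$$

Fix $t\ge2K$ and group the terms according to $I=J\cap(t,\infty)$. The coefficient of $g_I$ then has degree at most
$$(2^{t+1}-2^{t+1-K}+K)\,d\le(2^{t+1}-2^{t-K})\,d .$$
The degrees of the $g_I$ are distinct multiples of $2^{t+1}d$. Among the sets $I$ with nonzero coefficient, let $I_t$ maximize $\deg g_I$, and call its coefficient $a_t$. Every other group has degree at most $\deg g_{I_t}-2^{t-K}d$. Hence
$$f(N,x)\sim_{2^{t-K}d}\;a_t\,g_{I_t}. \tag{6}$$

Comparing degrees shows that $\deg a_t$ is the remainder of $N-1$ modulo $2^{t+1}d$. It also shows that $I_t$ lists the positions above $t$ of the ones in the binary expansion of $n=\lfloor(N-1)/d\rfloor$. Taking $t=2K$, we see that $n$ has at most $K$ ones above position $2K$.

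Consider the $K+1$ disjoint windows $(h,h+K+5]$, where $h=2K+i(K+5)$ and $0\le i\le K$. In one of them all binary digits of $n$ are zero. For that window, put
$$t=h+K+5,\qquad j=h+6,\qquad M=2^jd .$$
Then $\deg a_t<2^{h+1}d=M/32$, and the precision in (6) is $M/2$.

All elements $l$ of $I_t$ exceed $j$, and (2) gives $g_l\sim_{M/2}g_j^{2^{l-j}}$. Therefore $f(N,x)\sim_{M/2}a_tg_j^{\,e}$ for some $e\ge0$, while $\rho(a_t)+1\le M/32$. By Theorem 1, this forces $M>N$.

Finally, $j\le K^2+7K+6\le14K^2$. Also $d\le2^{m-b-k}$, because $m-b-k$ steps precede the run. Hence
$$m-s<\log_2M\le14K^2+m-b-k,$$
as required. ∎

**Theorem 3 (Unrestricted Lower Bound).** *In characteristic zero,*
$$L(N)\ge\log_2(N-1)+\tfrac18\log^*N-1 .$$

*Proof.* Take any algorithm. Put $k_0=0$ and $k_{r+1}=m+1$. For $1\le i\le r$, let $k_i$ count the steps from the $i$-th last slow step to the end, including that step.

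For $0\le i\le r$, the last $k_i$ steps are preceded by a run of length $k_{i+1}-k_i-1$. Lemma 4 gives
$$k_{i+1}\le s+1+14\cdot4^{k_i},$$
and this is also true if the run is empty.

For $y\ge s+4$ we have $s+1+14\cdot4^y\le2^{2y+4}\le2^{2^y}$. Since $N\le2^{m+1}$, applying $y\mapsto2^y$ to $s+4$ a total of $2r+3$ times yields at least $N$. By Lemma 1, $r\le10s/3$. Therefore
$$\log^*N\le2r+3+\log^*(s+4)\le8s+7 .\qquad∎$$

**Corollary 1 (Degree Bound and Division).** *In characteristic zero, for each constant $c$, only finitely many sizes satisfy $L(N)\le\log_2N+c$. Allowing one division saves an unbounded number of multiplications.*

*Proof.* The first claim follows from Theorem 3. For the second, $f(2^n,x)=(x^{2^n}-1)/(x-1)$ takes $n$ squarings and one division. ∎

## 6. Asymptotic Complexity for Arbitrary Sizes

The powers of a basis $P$ can be evaluated with the coefficient $\gamma_P=(L(P)+2)/\log_2P$ [4, 10]. The mixed bases of [4] handle other sizes, but with a larger coefficient than the best single basis. Brauer's method for addition chains [1] removes this loss.

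**Theorem 4 (Common Rate for All Sizes).** *For every fixed $P\ge2$, as $N\to\infty$ through all integers,*
$$L(N)\le\gamma_P\log_2N+O\!\left(\frac{\log N}{\log\log N}\right).$$
*Consequently $L(N)/\log_2N$ converges to $\gamma=\inf_P\gamma_P$. In characteristic zero,*
$$1\le\gamma\le\frac{10}{\log_282}<1.573 .$$

*Proof.* Write $\langle n\rangle$ for the pair $(f(n,x),x^n)$. We can pass from $\langle n\rangle$ to $\langle Pn\rangle$ with $L(P)+2$ multiplications, using
$$f(Pn,x)=f(n,x)f(P,x^n),\qquad x^{Pn}=1+(x-1)f(Pn,x).$$

Let $Q=P^k$, and compute $x^2,\dots,x^{Q-1}$ once. All pairs $\langle c\rangle$ with $1\le c<Q$ are then available by additions. We can pass from $\langle n\rangle$ to $\langle n+c\rangle$ with two multiplications, using
$$f(n+c,x)=f(c,x)+x^cf(n,x),\qquad x^{n+c}=x^cx^n .$$

Reading the base $Q$ digits of $N$ from the most significant one gives
$$L(N)\le Q+\bigl(k(L(P)+2)+2\bigr)\log_QN=\gamma_P\log_2N+Q+2\log_QN .$$
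Choose $k$ so that $Q$ is within a factor $P$ of $\sqrt{\log N}$. This proves the first claim, and hence $\limsup L(N)/\log_2N\le\gamma$. The definition of $\gamma$ gives $L(N)\ge\gamma\log_2N-2$, so the limit exists. The degree bound gives $\gamma\ge1$.

For the numerical bound, Sao [10, Theorem 3.1] evaluates $f(9,x)$ with three multiplications. With $y=x^2$ and $z=y(x+2y)$,
$$f(9,x)=\left(\tfrac3{20}x+2y+z\right)\left(\tfrac{11}{40}x-\tfrac18y+\tfrac14z\right)+1+x+\tfrac{767}{800}y+\tfrac{15}{32}z .$$
Apply to this the passage from $P$ to $P^2+1$ introduced in [4], in the form
$$w=xf(9,x),\qquad x^9=w-f(9,x)+1,\qquad f(82,x)=1+w\,f(9,x^9).$$
It uses $3+1+3+1=8$ multiplications, so $\gamma_{82}\le10/\log_282$. ∎

The algorithms obtained from basis $82$ have rational scalars and cancellation depth zero. Table 1 compares them with earlier exact methods. The gain lies mainly in the range of sizes covered.

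**Table 1.** Asymptotic coefficients of $\log_2N$ for exact evaluation.

| Method | Sizes | Coefficient |
|---|---|---|
| Binary [7] | all $N$ | $2$ |
| Mixed basis $11,7,5,3,2$ [4] | average over $N$ | $1.793\ldots$ |
| Bases $26,677,\dots$ [4] | powers of the basis | $1.701\ldots$ |
| Basis nine [10] | powers of nine | $1.577\ldots$ |
| Theorem 4 | all $N$ | $1.572\ldots$ |

## 7. Conclusions

In characteristic zero, no infinite family of Neumann series can be evaluated exactly, without division, within a constant of the degree bound. The excess is $\Omega(\sqrt{\log N})$ when the cancellation depth is at most $N^{1-\varepsilon}$, and $\Omega(\log^*N)$ in general. These bounds are asymptotic, and their constants are too small to decide the sizes used in practice. We have also shown that all sizes share one optimal coefficient $\gamma<1.573$.

We have not proved that $\gamma>1$, even for cancellation depth zero. The obstacle is that Lemma 3 charges every later slow step to each run. A proof that the same slow steps cannot serve many runs at once would be the natural way to a linear excess. Another question for future work is whether the excess $\Omega(\sqrt{\log N})$ holds with arbitrary cancellation.
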